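# On the Long-Run Impact of Weak Social Media Recommendations on General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study, on general undirected networks, the discrete opinion dynamics of Auletta, Coppola and Ferraioli, in which agents respond to their neighbours and to the recommended content nearest to their opinion. Let $\delta$ be the spacing of the opinions, and let $\beta$ be the weight of the recommendation relative to that of the neighbours. We assume that $\beta$ is small and of the same order for all agents.

For synchronous updates and $\delta=o(\beta^{3/2})$, we show that the long-run outcome can be read from $O(1/\beta)$ steps of plain DeGroot averaging, provided that the averaged profile has small enough Dirichlet energy. Apart from a set of small degree-weighted mass, every agent whose average is not close to a recommendation threshold stays forever near the content recommended for that average. No assumption on density, expansion or size is needed.

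We use this result to test the conjecture that the two-block model describes general networks with two communities. Consider, in the same regime, independent initial opinions on large connected simple graphs with comparable degrees. Evenly mixed blocks merge when the homophily ratio satisfies $1\le h=o(1/\beta)$, and each block follows its own content when $h=\omega(1/\beta^2)$. In between, the conjecture fails on ring lattices. The homophily that keeps two extreme blocks at their extremes on every symmetric two-block graph is $(3+o(1))/\beta^2$, whereas $(3+o(1))/\beta$ suffices in the two-block model.

## 1 Introduction

Users of an online platform hear both from their contacts and from a recommender system, which tends to offer them content close to what they already believe. A single recommendation carries little weight. Recommendations are repeated indefinitely, however, and their effects travel along social ties.

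Candogan, Immorlica, Light and Anunrojwong [4] added such a recommender to the averaging model of DeGroot [5]. Auletta, Coppola and Ferraioli [3] considered discrete opinions, building on [6]. They analysed the *symmetric two-block model*, in which all members of a block start with the same opinion and so behave as a single agent. There the outcome depends on the media influence and on the homophily ratio. They conjectured, informally and with experimental support, that the same picture holds in general networks with two communities. They also asked how the impact of the media depends on the structure of the network.

A general network cannot be reduced to a few representative agents. Small groups with atypical opinions are usually present, and they have unlimited time in which to spread. We therefore ask: what can be predicted about the long-run outcome on *every* network?

**Our Contribution.** Let $\beta$ and $\delta$ be as in the abstract. Let $\alpha\ge0$ be the share of social weight that agents give to their own opinion, so that $\alpha=0$ on the loopless networks of [3]. The relevant quantity turns out to be
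$$\varphi=\alpha\delta+\beta^2,$$
which we call the *friction*. Unless stated otherwise, updates are synchronous, and the media influence is small and comparable across agents.

Our main result, Theorem 1, applies to every undirected weighted network and every initial profile. Suppose that $\delta=o(\beta^{3/2})$, or that $\alpha>0$ is fixed and $\delta=o(\beta)$. Let $y$ be the result of $c/\beta$ steps of plain DeGroot averaging, for a small constant $c$. If the Dirichlet energy of $y$ is $o(\varphi^2/\beta)$, then the agents reach and keep approximately the opinions recommended for $y$. The only exceptions are agents whose average is close to a threshold, and a set of vanishing mass. If instead $\alpha>0$ is fixed, $\beta\ll\delta$, and $c/\delta$ steps of averaging give a profile of energy $o(\delta)$, then opinions freeze near that profile (Theorem 2). When the initial profile has no component at intermediate eigenvalues, the dynamics thus performs a spectral clustering of the initial opinions (Corollary 1).

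We then consider two blocks with independent initial opinions, on large connected graphs with comparable degrees, in the same two regimes.

- If $1\le h=o(1/(\beta+\delta))$ and all agents are about equally exposed to the other block, the blocks reach an approximate consensus (Theorem 3).
- If $h=\omega(1/\varphi)$, each block follows its own initial mean, whatever the internal structure of the graph (Theorem 3).
- In the first regime these two ranges leave a gap, and inside it the conjecture is false. On ring lattices, an arbitrarily small fraction of moderates brings two extreme blocks to an approximate consensus (Theorem 4).
- For $\alpha=0$ and $\delta=o(\beta^{3/2})$, the homophily that keeps extreme blocks at their extremes on all symmetric two-block graphs is $(3+o(1))/\beta^2$ (Theorem 5).

The term $\beta^2$ has a simple origin. When the recommendation of an agent changes, her best response jumps by about $\beta$, and this jump dissipates about $\beta^2$ of potential. The main difficulty is that the potential initially available is of order $\beta$, which would pay for every agent to switch many times. We show that essentially only the part stored on the boundaries between groups can be spent in this way.

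**Related Works.** The outcome of averaging under platform influence was determined in [4] for two agents and for large, sufficiently dense stochastic block models. AlMahmoud and Mallmann-Trenn [1] treat more general recommendation functions, for two agents, complete graphs, and block models of degree $\omega(\log n)$. For arbitrary symmetric weights, convergence to some equilibrium is proved in [4] in continuous time and in [3] for asynchronous updates, without identifying that equilibrium. Golub and Jackson [10] relate homophily to the spectrum for linear averaging.

The closest technique is that of Amir, Arieli, Ashkenazi-Golan and Peretz [2]. They prove that a rounded DeGroot dynamics resists perturbations *smaller* than the rounding step, for i.i.d. opinions on bounded-degree graphs of moderate growth. They compare with the linear dynamics for a short time, and then use monotonicity and a potential function, following [9, 14]. We use the same outline, and Theorem 2 is an averaged variant of their argument. Theorem 1 concerns a perturbation much *larger* than the rounding step, which does move the whole population.

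Barriers with an exponentially decaying offset go back to Fife and McLeod [7]. Pinning of fronts on lattices was studied by Keener [11]. Van Gennip et al. [8] prove pinning on general graphs when the local nonlinearity dominates the coupling, which is the opposite of our regime. Our counterexamples adapt ideas from contagion in local interaction games [12] and from potential-function proofs of threshold saturation [15].

## 2 The Model

The agents form a finite set $V$, with weights $w_{ij}=w_{ji}\ge0$ and degrees $d_i=\sum_jw_{ij}>0$. Loops are allowed but not required. Opinions lie in $\Theta=\delta\mathbb Z\cap[-1,1]$, where $1/\delta\ge2$ is an integer. The available contents are $\Omega=\{-1,0,1\}$. An agent with opinion $a$ is shown the nearest one: $s(a)=-1$ if $a<-\frac12$, $s(a)=1$ if $a>\frac12$, and $s(a)=0$ otherwise.

In a profile $x$, an updating agent $i$ chooses $a\in\Theta$ minimizing
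$$b_i(a-s(x_i))^2+\sum_jw_{ij}(a-x_j)^2,$$
with ties broken arbitrarily. Put $P_{ij}=w_{ij}/d_i$ and $\beta_i=b_i/d_i$, and define
$$u_i(z,\sigma)=\frac{(Pz)_i+\beta_i\sigma_i}{1+\beta_i}.$$
The best response is a point of $\Theta$ nearest to the *target* $u_i(x,s(x))$. We write $x^t$ for the profile at time $t$. Functions and inequalities are applied to profiles coordinatewise. The reflection $x\mapsto-x$ maps trajectories to trajectories, so it is usually enough to prove upper bounds.

We assume that
$$P_{ii}\ge\alpha\ge0\qquad\text{and}\qquad\beta\le\beta_i\le\Lambda\beta\qquad\text{for all }i.$$
This covers a common weight $b_i=b$, as in [3], when the degrees are within a factor $\Lambda$ of each other. It covers arbitrary degrees when $b_i$ is proportional to $d_i$.

Let $\pi_i=d_i/\sum_jd_j$, and call $\pi(B)=\sum_{i\in B}\pi_i$ the *mass* of a set $B$. The inner product $\langle\cdot,\cdot\rangle$, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ are taken with respect to $\pi$. Then $P$ is self-adjoint. The *energy* of a profile $f$ is
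$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{i,j}\pi_iP_{ij}(f_i-f_j)^2 .$$
Its square root is a seminorm, and $\mathcal E(f)\le2\|f\|^2$. Finally, we set
$$\varphi=\alpha\delta+\beta^2,\qquad \nu=\beta+\delta,\qquad \rho=\frac{\delta^2}{\beta\varphi}+\beta\quad(\text{for }\beta>0).$$

We fix an accuracy $\theta\in(0,\frac1{20}]$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $\theta$ and $\Lambda$. The value of $C$ may change from line to line.

## 3 Synchronous Updates

In this section all agents update at every step. The dynamics may then cycle [3], so we do not look for a potential along the trajectory itself. We instead bound the trajectory by auxiliary profiles that only increase.

### 3.1 Preliminary Results

For use in Theorem 5, this subsection is slightly more general than the model. We do not require $1/\delta$ to be an integer, and we allow the recommender a *bias* $\eta\ge0$. On a first reading one may take $\eta=0$.

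Let $\Gamma=1+\delta\mathbb Z$, and let $\operatorname{rd}(a)$ be the largest point of $\Gamma$ nearest to $a$. This map is nondecreasing and commutes with translations by $\delta\mathbb Z$. For $z\in\mathbb R^V$ and $\sigma\in\Omega^V$, let
$$H(z,\sigma)=\mathcal E(z)+\sum_i\pi_i\beta_i(z_i-\sigma_i)^2 .$$
Up to normalization, $H(x,s(x))$ is the potential function of [3].

**Lemma 1.** *Let $u=u(z,\sigma)$.*

*(a) For every profile $\Delta\ge0$,*
$$H(z,\sigma)-H(z+\Delta,\sigma)\ge\sum_i\pi_i(1+\beta_i)\big[(z_i-u_i)^2-(z_i+\Delta_i-u_i)^2\big]+\alpha\|\Delta\|^2 .$$

*(b) If $\varepsilon\ge0$ and $\sigma_i$ is raised to $\sigma_i'=s(z_i+\varepsilon)>\sigma_i$, then $H$ grows by at most $2\pi_i\beta_i\varepsilon(\sigma_i'-\sigma_i)$.*

*Proof.* Expanding the squares gives (a) as an equality, with $\langle\Delta,P\Delta\rangle$ in place of $\alpha\|\Delta\|^2$. Since $\Delta\ge0$, the off-diagonal terms of $\langle\Delta,P\Delta\rangle$ are nonnegative.

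For (b), the point $z_i+\varepsilon$ is at least as close to $\sigma_i'$ as to $\sigma_i$, so $\sigma_i+\sigma_i'\le2(z_i+\varepsilon)$. The change in $H$ is $\pi_i\beta_i(\sigma_i'-\sigma_i)(\sigma_i+\sigma_i'-2z_i)$. ∎

The next lemma builds a barrier that the dynamics cannot cross. This is where the friction appears.

**Lemma 2.** *Suppose that $\kappa=\frac\beta{1+\beta}-\delta-2\eta>0$. Let $z\in\Gamma^V$ and $\sigma\in\Omega^V$ satisfy $\sigma\ge s(z+\eta)$. Then there are $\hat z\in\Gamma^V$ and $\hat\sigma\in\Omega^V$ with*
$$\hat z\ge z,\qquad\hat\sigma\ge\sigma,\qquad\hat\sigma\ge s(\hat z+\eta),\qquad\operatorname{rd}(u(\hat z,\hat\sigma))\le\hat z,$$
*such that $H(\hat z,\hat\sigma)\le H(z,\sigma)$ and*
$$(\alpha\delta+\beta\kappa)\,\pi\{\hat\sigma\ne\sigma\}\le35\,H(z,\sigma).$$

*Proof.* Agent $i$ may *move* if $\operatorname{rd}(u_i)>z_i$. A move first sets $z_i$ to $\operatorname{rd}(u_i)$, and then sets $\sigma_i$ to $\max\{\sigma_i,s(z_i+\eta)\}$. We perform moves one at a time while any is available. No coordinate ever exceeds the larger of $1$ and the initial maximum, so the process stops. The final pair $(\hat z,\hat\sigma)$ has the four displayed properties.

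In the first half of a move, the bracket in Lemma 1(a) is nonnegative, because $\operatorname{rd}(u_i)$ is a nearest lattice point. Also $\Delta_i^2\ge\delta\Delta_i$.

Suppose that the second half raises $\sigma_i$ by $k\in\{1,2\}$. By Lemma 1(b), this adds at most $2\pi_i\beta_i\eta k$ to $H$. The new target satisfies
$$u_i-z_i\ge\frac{k\beta_i}{1+\beta_i}-\frac\delta2>\frac\delta2 .$$
So agent $i$ may move again, and we let her do so immediately. The bracket of this second move contributes at least
$$\pi_i(1+\beta_i)\Big[\Big(\frac{k\beta_i}{1+\beta_i}-\frac\delta2\Big)^2-\frac{\delta^2}4\Big]=\pi_ik\beta_i\Big(\frac{k\beta_i}{1+\beta_i}-\delta\Big)\ge\pi_ik\beta_i(\kappa+2\eta).$$
Each move is used in this way at most once. Summing over all moves gives
$$H(\hat z,\hat\sigma)+\alpha\delta\|\hat z-z\|_1+\beta\kappa\|\hat\sigma-\sigma\|_1\le H(z,\sigma).$$

Write $H=H(z,\sigma)$ and $m=\pi\{\hat\sigma\ne\sigma\}$. Then $\beta\kappa m\le H$. If $\hat\sigma_i\ne\sigma_i$, then $|z_i-\sigma_i|\ge\frac14$, or $|\hat z_i-\hat\sigma_i|\ge\frac14$, or $\hat z_i-z_i\ge\frac12$. Each of the first two cases has mass at most $16H/\beta$. Since $\alpha\delta\le\beta$, we get $\alpha\delta m\le32H+2H$. ∎

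Lemma 2 is useful only when most opinions are already close to a content. To reach that situation, we write the barrier as a profile of small potential plus a uniform offset that decays. In the rest of this subsection we assume that
$$\beta\le c,\qquad\delta\le c\beta,\qquad0\le\eta\le(1-\theta)\beta/2. \tag{1}$$
In particular $\kappa\ge\theta\beta/2$ and $\varphi\le\beta$.

Take $z^0\in\Gamma^V$ with $z^0\ge-1$, and $\varepsilon_0\in\delta\mathbb Z$ with $0\le\varepsilon_0\le\frac12-\theta-\eta$. Let $\varepsilon_{t+1}$ be $\varepsilon_t/(1+\beta)$ rounded up to $\delta\mathbb Z$. Put $\sigma^0=s(z^0+\varepsilon_0+\eta)$ and
$$z^{t+1}=\max\{z^t,\operatorname{rd}(u(z^t,\sigma^t))\},\qquad\sigma^{t+1}=\max\{\sigma^t,s(z^{t+1}+\varepsilon_{t+1}+\eta)\}. \tag{2}$$
Let $\gamma=\delta/\beta+\beta$, and let $t_*$ be the first time at which $(1+\beta)^{-t}\le\gamma$. The offsets are nonincreasing, and $\varepsilon_t\le\frac12(1+\beta)^{-t}+2\delta/\beta$. Hence
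$$\varepsilon_t+\eta\le3(1+\beta)^{-t}\quad\text{for }t<t_*,\qquad\varepsilon_{t_*}\le3\gamma. \tag{3}$$

**Lemma 3.** *Let $H_t=H(z^t,\sigma^t)$. Then $H_t\le CH_0$ for all $t\le t_*$, and $\|\sigma^{t_*}-\sigma^0\|_1\le CH_0/\varphi$.*

*Proof.* Let $\tau=\lfloor\theta/(6\Lambda\beta)\rfloor\ge\theta/(12\Lambda\beta)$. Fix a time $a$ and a length $j\le\tau$. We first bound the mass of the agents whose recommendation changes between times $a$ and $a+j$.

Define $v^0=z^a$ and $v^{l+1}=\max\{v^l,Pv^l\}$. Lemma 1(a), with all $\beta_i$ replaced by $0$, gives $\|v^{l+1}-v^l\|^2\le\mathcal E(v^l)-\mathcal E(v^{l+1})$. By the Cauchy–Schwarz inequality,
$$\|v^j-z^a\|^2\le j\,\mathcal E(z^a)\le H_a/\beta .$$
We also have $\|z^a-\sigma^a\|^2\le H_a/\beta$. Therefore $\|v^j-\sigma^a\|^2\le4H_a/\beta$.

For $z\ge-1$ we have $\operatorname{rd}(u(z,\sigma))\le Pz+3\Lambda\beta$. Induction then gives
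$$z^{a+j}\le v^j+3\Lambda\beta j\le v^j+\theta/2 .$$
If $\sigma_i^{a+j}>\sigma_i^a$, then $z_i^t+\varepsilon_t+\eta\ge\sigma_i^a+\frac12$ for some $t\le a+j$. It follows that $z_i^{a+j}\ge\sigma_i^a+\theta$, and so $v_i^j-\sigma_i^a\ge\theta/2$. By Chebyshev's inequality,
$$\|\sigma^{a+j}-\sigma^a\|_1\le\frac{32H_a}{\theta^2\beta}. \tag{4}$$

By Lemma 1(a), the updates of $z$ do not increase $H$. By Lemma 1(b) and (4),
$$H_{a+j}\le H_a+2\Lambda\beta(\varepsilon_a+\eta)\|\sigma^{a+j}-\sigma^a\|_1\le H_a\Big(1+\frac{64\Lambda}{\theta^2}(\varepsilon_a+\eta)\Big).$$
Apply this at the times $a=0,\tau,2\tau,\dots$ smaller than $t_*$. By (3), the corresponding values of $\varepsilon_a+\eta$ sum to at most $3(1+1/(\beta\tau))\le C$. This proves the first claim.

The number of these times is at most $C(1+\log(1/\gamma))\le C/\gamma$. Summing (4) over them gives $\|\sigma^{t_*}-\sigma^0\|_1\le CH_0/(\beta\gamma)$, and $\beta\gamma=\delta+\beta^2\ge\varphi$. ∎

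For $f\in[-1,1]^V$, define the *boundary cost*
$$J(f)=\mathcal E(f)+\beta\,\pi\{f\notin\Omega\}.$$
The following lemma combines the two barriers. Its hypothesis allows every agent to start almost $\frac12$ above $f$.

**Lemma 4.** *Assume (1). Let $(x^t)$ be real profiles with $x^{t+1}\le\operatorname{rd}(u(x^t,s(x^t+\eta)))$ for all $t\ge0$. Let $f\in[-1,1]^V$ satisfy $x^0\le f+\frac12-2\theta$. Then there is a set $B$ with*
$$\pi(B)\le C\big(J(f)/\varphi+\rho\big)$$
*such that $x_i^t\le f_i+2\theta$ for all $i\notin B$ and all $t\ge C/\beta$.*

*Proof.* Run (2) with $z^0$ equal to $f$ rounded up to $\Gamma$, and with $\varepsilon_0$ equal to $\frac12-2\theta$ rounded up to $\delta\mathbb Z$. For small $c$ we have $\varepsilon_0+\eta+\delta\le\frac12-\theta$. Hence $\sigma_i^0=f_i$ whenever $f_i\in\Omega$, and
$$H_0\le2\mathcal E(f)+4\delta^2+\Lambda\beta\big(\delta^2+4\pi\{f\notin\Omega\}\big)\le C(J(f)+\delta^2).$$

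We claim that $x^t\le z^t+\varepsilon_t$ for all $t$. This holds at time $0$. If it holds at time $t$, then $s(x^t+\eta)\le\sigma^t$, so
$$u(x^t,s(x^t+\eta))\le u(z^t,\sigma^t)+\varepsilon_{t+1}.$$
Rounding both sides gives the claim at time $t+1$.

Put $H^*=J(f)+\beta\gamma^2$. Then $\delta^2\le H^*$ and $H^*/\varphi\le J(f)/\varphi+2\rho$. By Lemma 3 and (3),
$$H(z^{t_*}+\varepsilon_{t_*},\sigma^{t_*})\le2H_{t_*}+2\Lambda\beta\varepsilon_{t_*}^2\le CH^* .$$
Apply Lemma 2 to this pair, and let $(\hat z,\hat\sigma)$ be the result. By monotonicity, the inequality $x^t\le\hat z$ is preserved from time $t_*$ on. Before that time, $x^t\le\hat z+\varepsilon_t$. By (3), we have $x^t\le\hat z+\theta$ for all $t\ge C/\beta$.

Let
$$B=\{f\notin\Omega\}\cup\{\sigma^{t_*}\ne\sigma^0\}\cup\{\hat\sigma\ne\sigma^{t_*}\}\cup\{\hat z>\hat\sigma+\theta\}.$$
The first and last sets have mass at most $CH^*/\beta\le CH^*/\varphi$. The second and third have mass at most $CH^*/\varphi$, by Lemmas 3 and 2 respectively. Outside $B$ we have $\hat z_i\le f_i+\theta$. ∎

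### 3.2 Outcome Characterization

Fix an initial profile $x^0$ and an integer $T\ge0$. A *forecast* is any profile $y\in[-1,1]^V$. We associate with it
$$S=\{i:|(P^Tx^0)_i-y_i|>\theta\},\qquad\mu=\pi\{i:\big||y_i|-\tfrac12\big|\le5\theta\}.$$
The basic choice is the DeGroot profile $y=P^Tx^0$, for which $S$ is empty.

**Media Influence Above the Opinion Spacing.** In this case the agents end near the contents recommended for their forecasts.

**Theorem 1.** *Let $\beta\le c$, $\delta\le c\beta$ and $T\le c/\beta$. For every network as in Section 2, every initial profile and every forecast $y$, there is a set $B$ with*
$$\pi(B)\le C\left(\frac{\mathcal E(y)+\sqrt{\beta\mu\,\mathcal E(y)}+\pi(S)}{\varphi}+\rho\right)$$
*such that, under synchronous updates, for all $i\notin B$ and all $t\ge C/\beta$,*
$$s(y_i-5\theta)-2\theta\;\le\;x_i^t\;\le\;s(y_i+5\theta)+2\theta .$$

*Proof.* Each step differs from a DeGroot step by at most $3\Lambda\beta$ in every coordinate. Hence
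$$|x^T-P^Tx^0|\le3\Lambda\beta T\le\theta, \tag{5}$$
and $x^T\le y+2\theta$ outside $S$.

We now choose a profile $f$ with small boundary cost. Divide $[-5\theta,-4\theta]$ into $N$ equal intervals. Let $g_k$ be the continuous function that equals $0$ to the left of the $k$-th interval, equals $1$ to its right, and is linear on it. Put
$$f^k=-1+g_k(y+\tfrac12)+g_k(y-\tfrac12).$$
Then $s(y+4\theta)\le f^k\le s(y+5\theta)$.

The sets $\{f^k\notin\Omega\}$ are disjoint and have total mass at most $\mu$. Each $f^k_i$ is a nondecreasing function of $y_i$, and the sum of these functions is $(N/\theta)$-Lipschitz. Thus $\sum_k\mathcal E(f^k)\le N^2\mathcal E(y)/\theta^2$, and some $k$ satisfies
$$J(f^k)\le\frac{N\mathcal E(y)}{\theta^2}+\frac{\beta\mu}N .$$
If $\mathcal E(y)>0$, take $N=1+\lfloor\sqrt{\beta\mu/\mathcal E(y)}\rfloor$. This gives $J(f^k)\le C(\mathcal E(y)+\sqrt{\beta\mu\mathcal E(y)})$. If $\mathcal E(y)=0$, take $N$ so large that $J(f^k)\le\rho\varphi$.

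Let $f$ equal $1$ on $S$ and $f^k$ elsewhere. Then $J(f)\le2J(f^k)+16\pi(S)$. Since $s(a)\ge a-\frac12$ for $a\le\frac32$, we have $x^T\le f+\frac12-2\theta$. Apply Lemma 4 with $\eta=0$, starting at time $T$, and add $S$ to the exceptional set. This proves the upper bound. The lower bound follows by reflection. ∎

The exceptional set does not depend on $t$, and the bound does not involve the number of agents.

**Media Influence Below the Opinion Spacing.** In this case agents with some self-weight end near the forecast itself.

**Theorem 2.** *Let $\alpha>0$, $\delta\le\theta$ and $T\le\theta/\delta$, and let $\beta_i\le\alpha\delta/8$ for all $i$. For every network, initial profile and forecast $y$, there is a set $B$ with*
$$\pi(B)\le C\,\frac{\mathcal E(y)+\pi(S)+\delta^2}{\alpha\delta}$$
*such that, under synchronous updates, $|x_i^t-y_i|\le4\theta$ for all $i\notin B$ and all $t\ge T$.*

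*Proof.* Each step differs from a DeGroot step by at most $\delta$. So $x^T\le z$, where $z$ is $y+2\theta+2\cdot\mathbf 1_S$ rounded up to $\Gamma$. We have $\mathcal E(z)\le C(\mathcal E(y)+\pi(S)+\delta^2)$.

While some $i$ satisfies $(Pz)_i+\alpha\delta/4\ge z_i+\delta/2$, raise $z_i$ by $\delta$. This changes the energy by
$$\pi_i\big[\delta^2(1-P_{ii})-2\delta((Pz)_i-z_i)\big]\le-\pi_i\alpha\delta^2/2 .$$
The process therefore stops at a profile $\hat z$ with $\|\hat z-z\|_1\le2\mathcal E(z)/(\alpha\delta)$.

If $x\le\hat z$, the target of agent $i$ is at most $(P\hat z)_i+2\beta_i<\hat z_i+\delta/2$. Hence $x^t\le\hat z$ for all $t\ge T$. Outside $S\cup\{\hat z-z>\theta\}$ this gives $x_i^t\le y_i+4\theta$. Markov's inequality and reflection complete the proof. ∎

For asymptotic statements we consider sequences of instances with $\Lambda$ fixed, in one of two regimes.

- In the *media-dominated regime*, $\rho\to0$. This implies $\beta\to0$ and $\delta/\beta\to0$. For $\alpha=0$ it means that $\beta\to0$ and $\delta=o(\beta^{3/2})$. For fixed $\alpha>0$ it means that $\beta\to0$ and $\delta=o(\beta)$.
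- In the *rounding-dominated regime*, $\alpha>0$ is fixed, $\delta\to0$, and $\Lambda\beta\le\alpha\delta/8$.

We say that the dynamics *settles on* a profile $g$ if $\sup_{t\ge t_0}\|x^t-g\|_1\to0$ whenever $\nu t_0\to\infty$. For random initial opinions, the convergence is in probability.

**Corollary 1.** *Suppose that $x^0=g+g'$, where $g$ is a combination of eigenvectors of $P$ with eigenvalue at least $1-\lambda_-$, and $g'$ is a combination of eigenvectors with eigenvalue of modulus at most $1-\lambda_+$. Suppose that $\lambda_+=\omega(\nu\log(1/\nu))$.*

*(i) In the rounding-dominated regime, if $\lambda_-=o(\delta)$, the synchronous dynamics settles on $g$.*

*(ii) In the media-dominated regime, if $\lambda_-=o(\varphi^2/\beta)$ and $\lim_{\theta\to0}\limsup\pi\{||g|-\frac12|\le\theta\}=0$, it settles on $s(g)$.*

*Proof.* Fix $\theta$, and take $T=\lfloor c/\nu\rfloor$ and $y=P^Tx^0$. Then
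$$\mathcal E(y)\le\lambda_-+2e^{-2\lambda_+T},\qquad\|y-g\|\le T\lambda_-+e^{-\lambda_+T}\to0 .$$
The exponential terms are smaller than every power of $\nu$. So $\pi(B)\to0$ in Theorem 2 or Theorem 1, respectively. In case (ii), we have $s(y_i\pm5\theta)=s(g_i)$ unless $|y_i-g_i|>\theta$ or $||g_i|-\frac12|\le6\theta$. Now let $\theta\to0$. ∎

## 4 General Networks with Two Blocks

We turn to the conjecture of [3]. A *two-block graph* is a connected simple graph on $n$ agents, with degrees within a factor $\Lambda$ of each other, together with a partition $V=L\cup R$. Edges have unit weight. We fix $\alpha\in[0,\frac12]$ and, if $\alpha>0$, add loops so that $P_{ii}=\alpha$.

Let $r_i$ be the sum of $P_{ij}$ over the agents $j$ outside the block of $i$, and let $r=\sum_i\pi_ir_i$. The *homophily ratio* is $h=(1-r)/r$. We call the graph *symmetric* if it is regular and $r_i=r$ and $\beta_i=\beta$ for all $i$.

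Initial opinions are independent, with fixed means $m_L$ in $L$ and $m_R$ in $R$. We write $m$ for the profile of means. Along sequences we assume that $n=\omega(\log(1/\nu))$. The following estimate is proved in Appendix A.

**Lemma 5.** *Let $\nu\to0$ and $T=\lfloor c/\nu\rfloor$. For every fixed $\theta'>0$, the expected mass of $\{|P^Tx^0-P^Tm|>\theta'\}$ is smaller than every power of $\nu$.*

**Low and High Homophily.** In these two ranges the internal structure of the blocks is irrelevant.

**Theorem 3.** *Consider synchronous updates on two-block graphs. In the rounding-dominated regime let $F(a)=a$. In the media-dominated regime let $F=s$, and assume that none of $m_L$, $m_R$ and $\frac{m_L+m_R}2$ equals $\pm\frac12$.*

*(i) If $h\varphi\to\infty$, the dynamics settles on the profile equal to $F(m_L)$ on $L$ and to $F(m_R)$ on $R$.*

*(ii) If $h\ge1$, $h\nu\to0$ and $r_i=(1+o(1))r$ uniformly in $i$, it settles on the consensus $F(\frac{m_L+m_R}2)$.*

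*Proof.* Fix a small $\theta$ and let $T=\lfloor c/\nu\rfloor$.

For (i), take $y=P^Tm$. Then $\mathcal E(y)\le\mathcal E(m)\le2r$. The inequality $(1-\lambda^T)^2\le2T(1-\lambda)$ on $[-1,1]$ gives
$$\|y-m\|^2\le2T\mathcal E(m)\le4Tr=O(r/\varphi)\to0 .$$
In the media-dominated regime, take $6\theta$ smaller than the distance of $m_L$ and $m_R$ from $\pm\frac12$. Then $\mu\le4Tr/\theta^2$, so $\beta\mu=O(r)$. By Lemma 5, $\pi(S)/\varphi\to0$ in probability. Hence $\pi(B)\to0$ in probability in Theorem 1 or Theorem 2. Now let $\theta\to0$.

For (ii), let $p_t$ be the probability that the walk $P$, started at a given agent, is in $L$ at time $t$. Then $p_{t+1}=p_t+r(1-2p_t)+o(r)$, uniformly in $t$ and in the starting point. Since $r\le\frac12$ and $rT\to\infty$, we get $p_T\to\frac12$ uniformly. Take the constant forecast $y=\frac{m_L+m_R}2$, which has zero energy. Lemma 5 with $\theta'=\theta/2$ bounds $\pi(S)$, and we conclude as before. ∎

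**Intermediate Homophily.** In the symmetric two-block model, blocks with opposite extreme opinions keep their recommendations forever when
$$\beta/r>\frac{3+\delta-\delta h}{1-\delta}$$
[3, Lemma 4 and Theorem 1]. In the media-dominated regime this condition reads $h>(3+o(1))/\beta$. We now show that the prediction does not survive the presence of a few moderates.

In a *ring network*, $L$ and $R$ are cycles of equal length. Each agent is joined to the $2k$ nearest agents of her own cycle. The cycles are joined by a $k'$-regular bipartite graph, where $k'/(2k+k')=r/(1-\alpha)$. This is a symmetric two-block graph. If $r/(1-\alpha)\in(0,1)$ is rational, $k$ can be taken arbitrarily large.

Suppose that all opinions in $R$ stay at least $\chi$. Let $q=1-\alpha-r$, and let $\bar x_i$ be the average opinion of the $2k$ ring neighbours of $i$. For any $p\in\Theta$, an updating agent $i\in L$ then adopts an opinion at least
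$$G(x)_i=\min\Big\{p,\ \operatorname{rd}^-\Big(\frac{\alpha x_i+q\bar x_i+r\chi+\beta s(x_i)}{1+\beta}\Big)\Big\},$$
where $\operatorname{rd}^-$ rounds to the nearest point of $\Gamma$ with ties going down.

A schedule of updates is *fair* if every agent updates infinitely often. The synchronous schedule is fair. The proof of the next lemma is in Appendix A.

**Lemma 6.** *Let $\alpha\le\frac12$, $\beta\le\frac1{16}$, $0\le r\le1-\alpha$ and $\chi\in[-1,1]$. Let $a_0<p$ be points of $\Theta$ such that $G$ does not decrease the constant profiles $a_0$ and $p$. Put $W(a)=r(\chi-a)^2+\beta(a-s(a))^2$, and suppose that for all $\ell\in\Theta\cap[a_0,p)$,*
$$W(\ell)-W(p)>\alpha\delta(p-\ell)+\frac{(\beta+\delta)^2}{1-\alpha}\,(s(p)-s(\ell)). \tag{6}$$
*Then for every large $k$ there is an $N$ such that the following holds on every cycle of length greater than $\max\{N,2k\}$. Suppose that all agents start at $a_0$ or above, that $N$ consecutive agents start at $p$ or above, and that each updating agent adopts an opinion at least $G(x)_i$. Then, under every fair schedule, all opinions are eventually at least $p$.*

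**Theorem 4.** *Let $\alpha\in[0,\frac12]$, let $r/(1-\alpha)$ be rational, and suppose that*
$$1000\,(\varphi+\delta^2/\beta)\le r\le\beta/1000 .$$
*Fix $\xi\in(0,1)$. Let each agent independently start at $0$ with probability $\xi$, and otherwise at $-1$ in $L$ and at $1$ in $R$. On ring networks with $k$ fixed and large enough, with probability tending to $1$ as $n\to\infty$, all opinions are eventually within $\delta/\beta$ of $0$. This holds under every fair schedule.*

*Proof.* The hypothesis implies that $\beta\le10^{-6}$ and $\delta\le\beta/1000$. Let $p$ be the largest point of $\Theta$ with $-\beta p\ge r+\delta$. Then $|p|\le2(r+\delta)/\beta<\frac14$.

As long as all opinions in $R$ are at least $p$, the targets in $R$ are at least $(p-r)/(1+\beta)\ge p$. So $R$ stays at $p$ or above forever. We apply Lemma 6 to $L$, with $\chi=p$ and $a_0=-1$. The map $G$ decreases neither constant profile, and it remains to check (6).

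If $-\frac12\le\ell<p$, then $s(\ell)=s(p)$ and
$$W(\ell)-W(p)\ge2\beta|p|(p-\ell)\ge2\delta(p-\ell).$$
If $\ell<-\frac12$, then $W(\ell)\ge r/16$, while $W(p)\le8(r^2+\delta^2)/\beta\le16r/1000$. The right side of (6) is at most $\alpha\delta+8\beta^2\le8r/1000$. So (6) holds in both cases.

With probability tending to $1$, each cycle contains $N$ consecutive zeros. Then $L$ is eventually at $p$ or above. By the reflected argument, all opinions eventually lie in $[p,-p]$, where the recommendation is $0$.

From then on, let $a=\max_i|x_i|$. Every target has modulus at most $a/(1+\beta)$, so $a$ never increases. If $a>\delta/\beta$, this bound is smaller than $a-\delta/2$, and $a$ has decreased by the time every agent has updated. ∎

In the media-dominated regime, $\delta^2/\beta=o(\varphi)$. So, up to constant factors, Theorem 4 covers the whole range of $h$ between the two cases of Theorem 3.

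**The Exact Threshold.** On loopless symmetric graphs we can also identify the constant.

**Theorem 5.** *Let $\alpha=0$, $\beta\to0$ and $\delta=o(\beta^{3/2})$, and consider synchronous updates.*

*(i) Suppose that $\liminf h\beta^2>3$, $m_L<-\frac12$ and $m_R>\frac12$. On every sequence of symmetric two-block graphs, the dynamics settles on the profile equal to $-1$ on $L$ and to $1$ on $R$.*

*(ii) Suppose that $\limsup h\beta^2<3$, $h\beta\to\infty$, and $h$ is rational. Let $R$ start at $1$. Let each agent of $L$ independently start at $0$ with a fixed probability $\xi>0$, and otherwise at $-1$. There are ring networks with homophily ratio $h$ on which, with probability tending to $1$, all opinions are eventually nonnegative.*

*Proof.* (i) We view $L$ as a network of its own with a biased recommender. Its walk is $P'_{ij}=P_{ij}/(1-r)$, for $i,j\in L$. Since opinions in $R$ are at most $1$, the target of $i\in L$ is at most
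$$U_i=\frac{(1-r)(P'x)_i+r+\beta s(x_i)}{1+\beta}.$$
Let $A(a)=a-(1-a)r/\beta$, and put
$$\beta'=\frac{\beta+r}{1-r},\qquad\delta'=\frac{\delta(\beta+r)}\beta,\qquad\eta=\frac{3r}{2\beta}.$$
The increasing affine map $A$ sends $\Gamma$ onto $1+\delta'\mathbb Z$ and respects rounding. A direct computation gives
$$A(U_i)=\frac{(P'A(x))_i+\beta's(x_i)}{1+\beta'}.$$
For $a\ge-\frac12$ we have $A(a)\ge a-\eta$. Hence $s(a)\le s(A(a)+\eta)$ for every $a$. The profiles $A(x^t)$ on $L$ therefore satisfy the recursive inequality of Lemma 4, with parameters $\beta'$, $\delta'$ and $\eta$.

Choose $\theta$ so small that $5\theta<-\frac12-m_L$ and, eventually, $3r\le(1-\theta)\beta^2$. Then (1) eventually holds for the new parameters, and the corresponding value of $\rho$ tends to $0$.

Take $T=\lfloor c/\nu\rfloor$ and $y=P^Tm$. We have $|y-m|\le2rT\to0$. By (5), on $L\setminus S$ we eventually have
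$$A(x^T)\le x^T\le m_L+3\theta\le-\tfrac12-2\theta .$$
Apply Lemma 4 from time $T$, with $f=1$ on $L\cap S$ and $f=-1$ on $L\setminus S$. Since $|L|=|R|$, we have $J(f)\le16\pi(S)$, which is $o(\beta^2)$ in probability by Lemma 5. So all of $L$, apart from a vanishing mass, stays at most $-1+2\theta$ after time $C/\beta$. Let $\theta\to0$, and treat $R$ by reflection.

(ii) Let $\chi$ be the largest point of $\Theta$ with $\beta(1-\chi)\ge2r$, so that $\chi\to1$. While $R$ is at $\chi$ or above, its targets are at least $(\chi-2r+\beta)/(1+\beta)\ge\chi$. So $R$ stays there.

Apply Lemma 6 with $a_0=-1$ and $p=0$. The map $G$ decreases neither constant profile. For $-\frac12\le\ell<0$, condition (6) says that $W(\ell)>W(0)$, which is true. For $\ell<-\frac12$,
$$W(\ell)-W(0)\ge\frac{r\beta}{r+\beta}(1+\chi)^2-r=(3-o(1))\,r .$$
Since $\limsup h\beta^2<3$, this eventually exceeds $(\beta+\delta)^2$. For each instance, choose $k$ large, and then choose $n$ so large that $L$ contains $N$ consecutive zeros with probability at least $1-\beta$. ∎

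**Remark 1.** Lemma 6 also explains two restrictions in Section 3. Consider a single long ring with $\alpha=r=0$, $p=1$ and $0<\beta\le\frac1{16}$. Let $N$ consecutive agents start at $1$ and all others at $a_0$. The constant forecast $a_0$ has zero energy, and $\pi(S)\to0$ as the ring grows.

- Suppose that $8\beta^{3/2}<\delta\le\beta/2$, and let $a_0$ be the largest point of $\Theta$ not exceeding $\delta/(2\beta)$. The consensus on $a_0$ is stable and $s(a_0)=0$. But $\beta a_0^2\ge\delta^2/(16\beta)>(\beta+\delta)^2$, so (6) holds and everybody ends at $1$. Thus the term $\delta^2/(\beta\varphi)$ cannot be dropped from Theorem 1, and the exponent $3/2$ is optimal for loopless networks.
- If $\frac12<a_0<1$, then (6) holds however small $\beta$ is, and again everybody ends at $1$. Thus Theorem 2 needs $\alpha>0$.

## 5 Asynchronous Updates

The barrier of Lemma 2 does not depend on the order of the updates. When the initial potential is small, it gives a bound for every schedule, even if $\beta$ is not small.

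**Theorem 6.** *Let $\beta\le1$ and $\delta\le\beta/4$. On every network and under every schedule, the agents whose recommendation ever changes have mass at most $280\,H(x^0,s(x^0))/\varphi$.*

*Proof.* Apply Lemma 2 to $(x^0,s(x^0))$ with $\eta=0$. Then $\kappa\ge\beta/4$, so $\pi\{\hat\sigma\ne s(x^0)\}\le140\,H(x^0,s(x^0))/\varphi$. An update of any set of agents preserves the inequality $x\le\hat z$. Hence $s(x^t)\le\hat\sigma$ for all $t$. Reflection bounds the mass of the downward changes. ∎

For example, suppose that $L$ starts at $-1$ and $R$ at $1$, apart from a set of mass $\xi$. The potential is then $O(r+\Lambda\xi)$, so almost all agents keep their recommendations when $r+\Lambda\xi=o(\varphi)$. Theorem 4 holds for all fair schedules and for arbitrarily small $\xi$. In the media-dominated regime, $1/\varphi$ is therefore the correct order of the required homophily for asynchronous updates as well.

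## 6 Conclusions

In the two regimes that we studied, a short run of DeGroot averaging determines the long-run effect of weak recommendations on any undirected network, provided that it produces a profile of small energy. For two communities, this confirms the two-block picture at low and at high homophily. In the intermediate range the picture fails, and without self-weights that range extends from order $1/\beta$ to order $1/\beta^2$.

Several questions remain. We proved Theorem 1 only for synchronous updates, and we do not know whether its square-root term is optimal. Our barriers rely on the order of the real line, so multidimensional opinions require a different argument. It would also be useful to know which structural property of a given network decides its outcome at intermediate homophily.

## A Missing Proofs from Section 4

*Proof of Lemma 5.* By reversibility, $\sum_j(P^T)_{ij}^2\le\Lambda(P^{2T})_{ii}$. Hoeffding's inequality then gives
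$$\Pr\big[|(P^Tx^0-P^Tm)_i|>\theta'\big]\le2\exp\Big(-\frac{\theta'^2}{2\Lambda(P^{2T})_{ii}}\Big).$$
It suffices to show that $(P^{2T})_{ii}\le C(1/n+T^{-1/2})$, because this bound is $o(1/\log(1/\nu))$.

Write $P=\alpha I+(1-\alpha)Q$, where $Q$ is the simple random walk. Oliveira and Peres [13, Theorem 2] prove that, on every connected simple graph,
$$\Big(\Big(\frac{I+Q}2\Big)^l\Big)_{ii}\le\pi_i+\frac{10\deg(i)}{\deg_{\min}\sqrt{l+1}} .$$
By the spectral theorem, $(Q^j)_{ii}\le(Q^{2l})_{ii}$ whenever $j\ge2l$. For $l\ge1$, the lazy walk makes an even number of real moves in $2l$ steps with probability $\frac12$. Hence
$$(Q^{2l})_{ii}\le\frac{2\Lambda}n+\frac{20\Lambda}{\sqrt{2l}} .$$
Since $\alpha\le\frac12$, the walk $P$ makes at least $T/2$ real moves in $2T$ steps, except with probability at most $e^{-T/4}$. Taking $l=\lfloor T/4\rfloor$ completes the proof. ∎

*Proof of Lemma 6.* We work on $\mathbb Z$. The map $G$ is monotone and commutes with shifts and with $i\mapsto-i$.

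Let $v^0$ equal $p$ on the sites $i\le0$ and $a_0$ elsewhere. Obtain $v^{t+1}$ by applying $G$ to $v^t$ on the positive sites, keeping the other sites at $p$. Then $v_i^t$ is nondecreasing in $t$ and nonincreasing in $i$. Each coordinate is eventually constant, so the limit $v$ satisfies $G(v)_i=v_i$ for $i>0$.

*Step 1: for large $k$, the limit is identically $p$.* Suppose that $\ell=\lim_{i\to\infty}v_i<p$. Put $D_i=v_{i-1}-v_i\ge0$. Only finitely many $D_i$ are nonzero, and they sum to $p-\ell$.

Let $\psi(j)$ be the fraction of the integers $\pm1,\dots,\pm k$ that are smaller than $j$. Then $\bar v_i=\ell+\sum_lD_l\,\psi(l-i)$ and $\psi(j)+\psi(-j)\ge1-\frac1{2k}$. Consequently,
$$2\sum_iD_i\bar v_i\ge2\ell(p-\ell)+\Big(1-\frac1{2k}\Big)(p-\ell)^2\ge p^2-\ell^2-\frac2k. \tag{7}$$

Fix $i$ with $D=D_i>0$. Write $a=v_i$, $\sigma=s(a)$ and $\sigma'=s(a+D)$. Since $a<p$ and $G(v)_i=a$, the quantity rounded in $G(v)_i$ is at most $a+\delta/2$. That is,
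$$q\bar v_i\le qa+r(a-\chi)+\beta(a-\sigma)+(1+\beta)\delta/2 .$$
Because $\sigma$ is a content nearest to $a$, we also have
$$(a+D-\sigma)^2\le(a+D-\sigma')^2+2D(\sigma'-\sigma).$$
Multiply the first inequality by $2D$, complete the squares, and use the second. This yields
$$q\big[2D\bar v_i-((a+D)^2-a^2)\big]\le W(a+D)-W(a)+\alpha\delta D+X, \tag{8}$$
where $X=2\beta D(\sigma'-\sigma)-(1-\alpha+\beta)D(D-\delta)$. Since $D\ge\delta$, there are three cases.

- If $\sigma'=\sigma$, then $X\le0$.
- If $\sigma'=\sigma+1$, then $X\le(2\beta+\delta)D-(1-\alpha)D^2\le(\beta+\delta)^2/(1-\alpha)$.
- If $\sigma'=\sigma+2$, then $D>1$ and $X\le D(4\beta-\frac14)\le0$.

Sum (8) over $i$ and use (7). We obtain
$$W(\ell)-W(p)\le\alpha\delta(p-\ell)+\frac{(\beta+\delta)^2}{1-\alpha}(s(p)-s(\ell))+\frac2k .$$
There are finitely many possible values of $\ell$, so for large $k$ this contradicts (6).

*Step 2: a finite seed.* Choose $t_0$ with $v_i^{t_0}=p$ for all $i\le k$. Repeat the iteration while also holding the sites $i>M$ at $a_0$. Take $M>k$ so large that the sites $i\le k$ are unaffected up to time $t_0$. The modified iteration is still nondecreasing in time. Its profile $U$ at time $t_0$ equals $p$ for $i\le k$, equals $a_0$ for $i>M$, and satisfies $G(U)\ge U$.

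Put $Z_i=U_{|i|}$. The profiles $Z$ and $U$ agree on $i\ge-k$, so $G(Z)\ge Z$ by symmetry. Thus $G^t(Z)$ is nondecreasing in $t$ and equals $p$ on $[-k,k]$. By induction, it dominates $v^t$ on $i\ge-k$. By Step 1 and symmetry, it reaches $p$ at every site.

*Step 3: the cycle.* Let $N=2M+1$. Extend the profile on the cycle periodically to $\mathbb Z$, with the seed centred at $0$. Initially $x\ge Z$. If $x\ge G^t(Z)$ at some time, this inequality persists, and $x\ge G^{t+1}(Z)$ holds once every agent has updated again. For large $t$, the profile $G^t(Z)$ equals $p$ on a whole period. ∎
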